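\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tikz}

\newtheorem*{theorem}{Theorem}
\newcommand{\Merge}{\mathrm{Merge}}
\newcommand{\Z}{\mathcal{Z}}

\title{Select or Descend: A Short Proof of Linear-Time Top-$M$ Cluster Selection from Clustering Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster tree can contain exponentially many flat clusterings. With their FOSC-X framework, Simpson and Campello showed that the $M$ best of these under an additive quality measure can be found in time linear in the number $N$ of nodes, even when the number of clusters must lie in an interval $[k_{\min},k_{\max}]$. Their argument uses feasibility bounds, a dominance rule and an amortised analysis of products of candidate lists. We give a proof that needs none of these. When the nodes are read in preorder, each one is either selected, so that its subtree is skipped, or passed over in favour of its descendants. Every subproblem is then solved by at most one merge of two sorted lists, and the running time follows by counting subproblems. The same recursion covers trees of any shape and degree, noise, tied scores and the unconstrained problem. It also improves the constrained bound from $O(Nk_{\max}M^2\log(k_{\max}M))$ to $O(Nk_{\max}M)$, and the unconstrained bound from $O(NM^2\log M)$ to $O(NM)$.
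\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical clustering arranges a dataset into a tree of nested groups, whereas many applications call for a collection of disjoint groups. Such a flat clustering is obtained by choosing one node on every path from the root to a leaf, not necessarily at a common height. If each node has a quality score and the scores of the chosen nodes are added, the best choice can be found in linear time. This is the Framework for Optimal Selection of Clusters (FOSC) \cite{fosc}.

An analyst may wish to see several good clusterings, and to restrict how many clusters they contain. Simpson and Campello \cite{foscx} meet both needs with FOSC-X. Their main result is that the top-$M$ clusterings of a tree with $N$ nodes can be recovered exactly in time $O(NM^2\log M)$, or in time $O(Nk_{\max}M^2\log(k_{\max}M))$ if the cluster count must lie in $[k_{\min},k_{\max}]$.

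Most of the effort in their proof comes from solving sibling subtrees separately. The partial solutions must then be combined in all possible ways, the combinations must be pruned, and their number must be bounded over the whole tree. We instead decide on one node at a time, so that no such combinations arise. This gives the following stronger form of their result, in which adding or comparing two scores takes unit time.

\begin{theorem}
Let $\mathcal{T}$ be any rooted tree with $N$ nodes, with real quality scores and with any set of leaves designated as noise. Let $M\ge1$ and $0\le k_{\min}\le k_{\max}$ be integers. The $M$ highest-scoring flat clusterings having between $k_{\min}$ and $k_{\max}$ non-noise clusters (or all of them, if there are fewer than $M$) can be listed in order of score, without repetition, in time $O(N(k_{\max}+1)M)$. Without cluster-count constraints, time $O(NM)$ suffices.
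\end{theorem}

This paper contributes:
\begin{itemize}
\item A self-contained proof of the theorem from a single two-case recursion, whose only subroutine is the merging of two sorted lists.
\item Running times that are linear in $M$, have no logarithmic factor, and are derived without assuming that the tree is balanced or binary.
\item As a supplement, a short verification of the original bottom-up procedure of \cite{foscx} and of its running time. The proof of the theorem does not use this supplement.
\end{itemize}

Section~\ref{sec:related} describes earlier work and the origin of the techniques, and Section~\ref{sec:example} introduces the idea on a small tree. Section~\ref{sec:method} gives the recursion and proves it correct. Noise is discussed in Section~\ref{sec:noise} and the running time in Section~\ref{sec:complexity}. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{app:bottomup} treats the bottom-up procedure.

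\section{Related Work}\label{sec:related}

\subsection{Optimisation-based cluster extraction}

FOSC \cite{fosc} works upwards from the leaves, comparing each node with the union of the best solutions of its children. FOSC-X \cite{foscx} keeps a list of partial solutions at each node. Under constraints, it first computes lower and upper bounds on the number of clusters outside each subtree, with modified rules for noise. Each candidate receives an interval of admissible completion sizes, and is dropped if better candidates cover that interval $M$ times. A single node may generate on the order of $(Mk_{\max})^2$ candidates, so the stated running time requires amortisation. In \cite{foscx} this is done for perfectly balanced binary trees, which are argued informally to be the worst case, by splitting the tree at a threshold depth and summing two geometric series. An inequality that supplies the amortisation for general trees was proved, in another context, by Cole and Karloff \cite{colekarloff}.

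\subsection{Tree pruning and ranked enumeration}

Both techniques in our proof are classical. The first is to run a dynamic program across a tree in depth-first order. It goes back to the left-right method of Johnson and Niemi \cite{johnsonniemi} and the depth-first method of Cho and Shaw \cite{choshaw} for the tree knapsack problem. In effect it represents the prunings of a tree as paths in an acyclic graph, a viewpoint also used by Takimoto and Warmuth \cite{takimoto}. Closest to the present problem, Sherali, Hobeika and Jeenanunta \cite{sherali} turn optimal decision-tree pruning into a shortest-path problem through a totally unimodular integer program, and also handle a constraint on the number of leaves.

The second technique is to store the $M$ best solutions of every subproblem of a dynamic program; see Bellman and Kalaba \cite{bellman} and the survey \cite[Section~2.2]{survey}. Heavier tools give a better dependence on $M$ when solutions may be reported implicitly. Eppstein's algorithm for ranking paths \cite{eppstein} can be applied to the graph of our subproblems, and for fixed $k_{\min}$ and $k_{\max}$ the problem falls under the metatheorem of Eppstein and Kurz \cite{eppsteinkurz}. These methods rely on persistent data structures, and the latter also on tree automata.

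Our contribution is to observe that the two elementary techniques together give the entire FOSC-X guarantee. None of the results above is used in the proof.

\section{Motivating Example}\label{sec:example}

Figure~\ref{fig:tree} shows the tree that Simpson and Campello use to explain why constraints are an obstacle \cite[Figure~3]{foscx}, renumbered in preorder. Take $k_{\min}=2$ and $k_{\max}=3$. The best clusterings of the two halves are $\{C_2,C_3\}$ and $\{C_5,C_6\}$, but their union has four clusters. The optimum is $\{C_2,C_3,C_4\}$, which uses the inferior clustering of the right half.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[level distance=1.2cm,
  cl/.style={circle,draw,minimum size=7mm,inner sep=1pt},
  level 1/.style={sibling distance=4.4cm},
  level 2/.style={sibling distance=2.2cm}]
\node[cl,label=right:{\small 1.5}] {$C_0$}
  child {node[cl,label=left:{\small 0.5}] {$C_1$}
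    child {node[cl,label=below:{\small 2.3}] {$C_2$}}
    child {node[cl,label=below:{\small 2.0}] {$C_3$}}}
  child {node[cl,label=right:{\small 1.5}] {$C_4$}
    child {node[cl,label=below:{\small 0.6}] {$C_5$}}
    child {node[cl,label=below:{\small 1.7}] {$C_6$}}};
\end{tikzpicture}
\caption{The seven-node tree of \cite{foscx} in preorder, with the quality of each node.}
\label{fig:tree}
\end{figure}

Now read the nodes in numerical order. At $C_1$ we may select it and jump to $C_4$, or descend to $C_2$. When we reach $C_4$, the earlier decisions affect the remaining options only through the \emph{number} of clusters selected so far. If that number is one, both $\{C_5,C_6\}$ and $\{C_4\}$ are permitted. If it is two, only $\{C_4\}$ is. A position and a counter therefore describe the remaining problem completely.

\section{Preorder Extraction}\label{sec:method}

We first fix the notation and state the recursion. We then prove it correct, trace it on the example, and give pseudocode.

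\subsection{Selection of top-$M$ solutions under $[k_{\min},k_{\max}]$ constraints}

Each node $C$ of $\mathcal{T}$ has a quality $q(C)\in\mathbb{R}$ and a count $w(C)\in\{0,1\}$. Ordinarily $w$ is $0$ on noise leaves and $1$ elsewhere, but the argument allows any such $w$. For a set $z$ of nodes, its score $q(z)$ and count $w(z)$ are the sums over its members.

A \emph{valid clustering} of a rooted forest is a set of its nodes that meets each root-to-leaf path exactly once. The empty forest has one valid clustering, the empty set. A valid clustering $z$ of $\mathcal{T}$ is \emph{feasible} if $k_{\min}\le w(z)\le k_{\max}$. The unconstrained problem is the special case $w\equiv0$, $k_{\min}=k_{\max}=0$.

Number the nodes $C_0,\dots,C_{N-1}$ in preorder. The subtree rooted at $C_i$ then consists of consecutive nodes $C_i,\dots,C_{e(i)-1}$, where $e(i)$ is $i$ plus the size of that subtree. Let $F_i$ be the forest induced by $C_i,\dots,C_{N-1}$, so that $F_0=\mathcal{T}$ and $F_N$ is empty. For $0\le i\le N$ and $0\le k\le k_{\max}+1$, define
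\begin{equation}\label{eq:Z}
\Z(i,k)=\{\,z \mid z \text{ is a valid clustering of } F_i,\ \ k_{\min}\le k+w(z)\le k_{\max}\,\}.
\end{equation}
These are the ways to finish from position $i$ when $k$ clusters have already been counted. In particular, $\Z(0,0)$ is the family of feasible clusterings.

We compute a list $L(i,k)$ of the best members of $\Z(i,k)$ using two operations. For a list $A$ of clusterings, $C_i+A$ is the list obtained by adding the node $C_i$ to every entry; we use the same notation for families. For lists $A$ and $B$ in non-increasing order of score, $\Merge_M(A,B)$ repeatedly removes and outputs the better of their first entries, preferring $A$ in a tie. If one list is empty it draws from the other, and it stops after $M$ outputs or when both are empty.

The list $L(N,k)$ has the single entry $\emptyset$ if $k_{\min}\le k\le k_{\max}$, and no entries otherwise. The lists $L(i,k_{\max}+1)$ have no entries. For $i<N$ and $k\le k_{\max}$, set
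\begin{equation}\label{eq:L}
L(i,k)=\Merge_M\Bigl(C_i+L\bigl(e(i),\,k+w(C_i)\bigr),\ \ L(i+1,k)\Bigr),
\end{equation}
where the second argument is replaced by the empty list if $C_i$ is a leaf. The output is $L(0,0)$.

\subsection{Correctness}\label{sec:correctness}

In preorder, a node comes after its ancestors and before its descendants. Hence $C_i$ is a root of $F_i$, its component is its whole subtree, and the other components form $F_{e(i)}$. Let $z$ be a set of nodes of $F_i$. There are two cases.
\begin{itemize}
\item \emph{Select: $C_i\in z$.} The node $C_i$ lies on every root-to-leaf path of its component. So $z$ is valid for $F_i$ exactly when $z\setminus\{C_i\}$ is a valid clustering of $F_{e(i)}$.
\item \emph{Descend: $C_i\notin z$.} If $C_i$ is a leaf, it forms a root-to-leaf path by itself, and $z$ is not valid. Otherwise, the root-to-leaf paths of $F_{i+1}$ are those of $F_i$ with $C_i$ deleted. So $z$ is valid for $F_i$ exactly when it is valid for $F_{i+1}$.
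\end{itemize}
Selecting $C_i$ adds $w(C_i)$ to the count. For $i<N$ and $k\le k_{\max}$ we therefore have the disjoint union
\begin{equation}\label{eq:split}
\Z(i,k)=\Bigl(C_i+\Z\bigl(e(i),\,k+w(C_i)\bigr)\Bigr)\ \sqcup\ \Z(i+1,k),
\end{equation}
with the second part omitted if $C_i$ is a leaf.

First suppose that the merges are never cut short, that is, $M=\infty$. Then $L(i,k)$ lists every member of $\Z(i,k)$ exactly once, in non-increasing order of score. For $i=N$ or $k=k_{\max}+1$ this is immediate from~\eqref{eq:Z}. Elsewhere it follows from~\eqref{eq:split} by downward induction on $i$, since adding $C_i$ changes all scores by the same amount, and merging sorted lists gives a sorted list.

Now let $M$ be finite. The first $M$ outputs of a merge depend only on the first $M$ entries of each input. By the same induction, $L(i,k)$ is therefore the complete sorted list cut off after $M$ entries. For $(i,k)=(0,0)$ this is the list required by the theorem. In particular, the output is empty exactly when no feasible clustering exists.

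\subsection{Merging example}

Table~\ref{tab:example} gives the computation for Figure~\ref{fig:tree} with $M=2$. For $L(1,0)$, selecting $C_1$ adds $0.5$ to the scores in $L(4,1)$, giving $(2.8,\,2.0)$. Descending gives $L(2,0)$, whose only score is $5.8$. The merge keeps $(5.8,\,2.8)$. These scores belong to $\{C_2,C_3,C_4\}$ and $\{C_1,C_5,C_6\}$, which also form the final answer.

\begin{table}[ht]
\centering
\caption{Scores in $L(i,k)$ for Figure~\ref{fig:tree}, with $M=2$, $k_{\min}=2$ and $k_{\max}=3$. Columns are filled from right to left, and a dash denotes an empty list.}
\label{tab:example}
\medskip
\begin{tabular}{ccccccccc}
\toprule
$i$    & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7\\
$e(i)$ & 7 & 4 & 3 & 4 & 7 & 6 & 7 & \\
\midrule
$k=0$ & 5.8,\ 2.8 & 5.8,\ 2.8 & 5.8 & 4.3,\ 3.5 & 2.3 & 2.3 & -- & --\\
$k=1$ & 2.0,\ 1.5 & 2.0 & -- & 3.5 & 2.3,\ 1.5 & 2.3 & 1.7 & --\\
$k=2$ & 1.5 & -- & -- & -- & 1.5 & -- & 1.7 & 0\\
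$k=3$ & -- & -- & -- & -- & -- & -- & -- & 0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overall algorithmic procedure}

Both $e(i)$ and $i+1$ exceed $i$, so the lists can be filled in reverse preorder, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Preorder extraction}\label{alg:main}
\begin{algorithmic}[1]
\Require Tree $\mathcal{T}$, qualities $q$, counts $w$, integers $M$, $k_{\min}$, $k_{\max}$
\State Number the nodes in preorder and record each $e(i)$
\State $L(i,k)\gets$ the empty list, for $0\le i\le N$ and $0\le k\le k_{\max}+1$
\State $L(N,k)\gets$ the list with the single entry $\emptyset$, for $k_{\min}\le k\le k_{\max}$
\For{$i=N-1,\dots,0$}
  \For{$k=0,\dots,k_{\max}$}
    \State $L(i,k)\gets C_i+L(e(i),\,k+w(C_i))$ \Comment{select}
    \If{$C_i$ is not a leaf}
      \State $L(i,k)\gets\Merge_M(L(i,k),\,L(i+1,k))$ \Comment{descend}
    \EndIf
  \EndFor
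\EndFor
\State \Return $L(0,0)$
\end{algorithmic}
\end{algorithm}

\section{Noise and Tree Condensation}\label{sec:noise}

In \cite{foscx}, noise is represented by leaves that may contribute to the score but are not counted as clusters. These are our leaves with $w(C)=0$, so Section~\ref{sec:correctness} already covers them. Condensation changes the tree, its scores and its noise leaves before extraction begins. We have made no assumption about any of these, so condensed trees need no separate argument either.

\section{Computational complexity}\label{sec:complexity}

One traversal gives the preorder and all values $e(i)$. Store the clustering $\{C_i\}\cup z$ as a record holding its score, the index $i$ and a pointer to the record of $z$. Each entry of $C_i+A$ and each step of a merge then takes constant time. There are $(N+1)(k_{\max}+2)$ lists, and each takes $O(M)$ time to build. The total time and space are therefore
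\begin{equation}
O\bigl(N(k_{\max}+1)M\bigr).
\end{equation}
Writing out the final clusterings by following pointers costs a further $O(NM)$. Taking $w\equiv0$ and $k_{\min}=k_{\max}=0$ gives $O(NM)$ for the unconstrained problem. This completes the proof of the theorem. \qed

\medskip
A hierarchy on $n$ observations in which every internal node has at least two children satisfies $N\le2n-1$, so the bounds are also linear in the dataset size.

If only a lower limit is imposed, there is no need to take $k_{\max}=n$. With the upper inequality removed from~\eqref{eq:Z}, we have $\Z(i,k)=\Z(i,k_{\min})$ for all $k\ge k_{\min}$. The counter can thus be capped at $k_{\min}$, which gives time $O(N(k_{\min}+1)M)$.

\section{Conclusions}\label{sec:conclusions}

The guarantee of Simpson and Campello follows from the disjoint union~\eqref{eq:split}. Because it contains no product of two families, ranking reduces to merging, and every subproblem has the same cost bound. The limits on the cluster count enter only through the boundary values, and noise only through the counter.

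The improvement concerns worst-case time. We report no experiments, and the pruning in FOSC-X may well save time or memory on particular hierarchies, since Algorithm~\ref{alg:main} always visits its whole table. An empirical comparison is left for future work.

\begin{thebibliography}{99}

\bibitem{fosc} R.~J.~G.~B. Campello, D.~Moulavi, A.~Zimek and J.~Sander. A framework for semi-supervised and unsupervised optimal extraction of clusters from hierarchies. \emph{Data Mining and Knowledge Discovery} 27, 344--371 (2013).

\bibitem{foscx} C.~Simpson and R.~J.~G.~B. Campello. FOSC-X: An extended framework for optimal local cuts and non-horizontal cluster selection from clustering hierarchies. arXiv:2606.18972 (2026).

\bibitem{colekarloff} R.~Cole and H.~Karloff. Fast algorithms for constructing maximum entropy summary trees. arXiv:1404.5660 (2014).

\bibitem{johnsonniemi} D.~S. Johnson and K.~A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. \emph{Mathematics of Operations Research} 8(1), 1--14 (1983).

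\bibitem{choshaw} G.~Cho and D.~X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem. \emph{INFORMS Journal on Computing} 9(4), 431--438 (1997).

\bibitem{takimoto} E.~Takimoto and M.~K. Warmuth. Predicting nearly as well as the best pruning of a planar decision graph. \emph{Theoretical Computer Science} 288(2), 217--235 (2002).

\bibitem{sherali} H.~D. Sherali, A.~G. Hobeika and C.~Jeenanunta. An optimal constrained pruning strategy for decision trees. \emph{INFORMS Journal on Computing} 21(1), 49--61 (2009).

\bibitem{bellman} R.~Bellman and R.~Kalaba. On $k$th best policies. \emph{Journal of the SIAM} 8, 582--588 (1960).

\bibitem{survey} D.~Eppstein. $k$-best enumeration. arXiv:1412.5075 (2014).

\bibitem{eppstein} D.~Eppstein. Finding the $k$ shortest paths. \emph{SIAM Journal on Computing} 28(2), 652--673 (1998).

\bibitem{eppsteinkurz} D.~Eppstein and D.~Kurz. $K$-best solutions of MSO problems on tree-decomposable graphs. arXiv:1703.02784 (2017).

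\end{thebibliography}

\appendix

\section{Analysis of the Bottom-Up Procedure}\label{app:bottomup}

The theorem was proved with an algorithm different from FOSC-X. For readers who want the guarantee for that particular procedure \cite[Algorithms~1 and~2]{foscx}, we verify it here, allowing arbitrary ties and unbalanced trees. Assume $N>1$, and write $\mathcal{T}_C$ for the subtree rooted at $C$.

At a leaf $C$, the procedure retains $\{C\}$. At an internal node $C$, the candidates are $\{C\}$ and all unions of one retained clustering from each child. They are scanned in non-increasing order of score. A candidate $x$ is retained if some integer in
\[
I(x)=\{\,k \mid LB_C\le k\le UB_C,\ \ k_{\min}\le k+w(x)\le k_{\max}\,\}
\]
belongs to the intervals of fewer than $M$ candidates already retained at $C$. The output is the list retained at the root.

Here $LB_C$ is the number of subtrees, rooted at siblings of $C$ or of its ancestors, that contain a non-noise leaf. Also, $UB_C$ is the number of non-noise nodes outside $\mathcal{T}_C$ that have no non-noise child. Both vanish at the root. If a valid clustering meets $\mathcal{T}_C$, its part $y$ outside $\mathcal{T}_C$ satisfies
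\begin{equation}\label{eq:bounds}
LB_C\le w(y)\le UB_C.
\end{equation}
Indeed, $y$ has a non-noise node in each subtree counted by $LB_C$, and the non-noise nodes of $y$ root disjoint subtrees that each contain a node counted by $UB_C$. The unconstrained procedure is the case in which $w$, both limits and both bounds are zero.

\subsection{Correctness}

At any moment, the processed nodes form a collection of disjoint maximal subtrees. Call a feasible clustering \emph{live} if its intersection with each of them is either empty or retained at that subtree's root. Initially all feasible clusterings are live. The live family can only shrink, since candidates are built from retained clusterings.

Suppose $z$ ceases to be live when $C$ is processed. Then $x=z\cap\mathcal{T}_C$ is a discarded candidate. Put $y=z\setminus x$. By feasibility and~\eqref{eq:bounds}, $w(y)\in I(x)$. Hence there are $M$ retained candidates $x'$ with $q(x')\ge q(x)$ and $w(y)\in I(x')$. The $M$ clusterings $x'\cup y$ are feasible, remain live, and score at least $q(z)$. So the $M$ highest live scores, counted with multiplicity, never change.

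At the root, $I(x)$ is $\{0\}$ if $x$ is feasible and is empty otherwise. The output thus consists of at most $M$ feasible clusterings in order of score, and these are exactly the live ones. They are therefore the top $M$.

\subsection{Complexity}

As in \cite{foscx}, a node with more than two children is processed by successive binary merges. This amounts to inserting fewer than $N$ auxiliary nodes that cannot be selected. Giving them $LB=0$ and $UB=N$ leaves the argument above unchanged.

Let $K=k_{\max}\ge1$, and let $m_C$ be the smaller of $K$ and the number of leaves of $\mathcal{T}_C$. Retained counts lie in $\{0,\dots,m_C\}$, and candidates with equal counts have equal intervals. So at most $M(m_C+1)\le2Mm_C$ candidates are retained at $C$. A node with children $A$ and $B$ therefore generates at most $1+4M^2m_Am_B$ candidates, and a node with one child at most $1+2MK$.

Summing over the nodes with two children, we claim that
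\begin{equation}\label{eq:pairs}
\sum m_Am_B\le2NK.
\end{equation}
Cole and Karloff \cite[Section~5]{colekarloff} prove such a bound by induction; the following counting argument is folklore. Number the leaves, of which there are at most $N$, from left to right. The product $m_Am_B$ counts the pairs $(a,b)$ in which $a$ is among the last $m_A$ leaves below the left child $A$ and $b$ is among the first $m_B$ leaves below the right child $B$. Each such pair satisfies $0<b-a<2K$ and is counted only at its lowest common ancestor. This proves~\eqref{eq:pairs}.

There are thus $O(NKM^2)$ candidates in all, and sorting costs $O(\log(2KM))$ per candidate. For the retention test, keep the coverage counters for $k=0,\dots,K$ in a standard segment tree. It takes $O(K)$ time to initialise at each node, and $O(\log(2K))$ time to find the minimum over an interval or to increment an interval. The total is $O(NKM^2\log(2KM))$. Without constraints, each node has at most $1+M^2$ candidates, which gives $O(NM^2\log(2M))$. These are the bounds stated in \cite{foscx}.

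\end{document}
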